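# Minimax-Rate Adaptive Nonparametric Regression with Unknown Correlations of Errors and Unknown Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract** Minimax theory for regression with dependent errors usually takes the covariates to be independent of the errors. When the covariates react to the past, serial correlation becomes a source of bias and ordinary smoothers are inconsistent. We study stationary Gaussian errors with unknown spectrum under arbitrary unknown feedback, subject to an overlap condition. We prove an oracle inequality for general function classes that has no entropy term for the unknown spectrum. Its one new term measures the memory of the errors at lags almost as long as the sample. ARMA errors with unknown coefficients and order up to $n/(\log n)^{22}$ leave the minimax rate unchanged, while at order $n$ no polynomial rate is possible. For log-spectra of smoothness $\alpha$, with or without long-memory poles, feedback adds exactly $n^{-2\alpha}$ to the minimax rate. One estimator attains this rate adaptively over function classes, dependence, design distributions and feedback.

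**Keywords** nonparametric regression, adaptive estimation, feedback, long-range dependence, rate of convergence

**MSC(2020)** 62G08, 62C20, 62M10

## 1 Introduction

Long-range dependence slows down nonparametric regression under an equally spaced design (Hall and Hart [12]). Under a random design independent of the errors, it affects only the estimation of the mean level of the regression function (Efromovich [9], Yang [23]). Yang and Yang [22] showed that the resulting rates are attainable adaptively over lists of function classes and covariance families. Their design density is known, and their bound includes a term for the covering entropy of the covariance family. They left two problems open: adapting also to the design distribution, and adapting to an unknown relationship between covariates and errors.

For data collected in time, the basic such relationship is feedback: a dose, a price or a control input is chosen after earlier responses have been seen. With correlated errors the current covariate is then correlated with the current error, and the regression function is no longer the conditional mean of the response.

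The classical remedies use a correct model for the errors, knowledge of the feedback rule, or an external instrument (Forssell and Ljung [10]). Linton and Mammen [17] combine nonparametric regression with a parametric whitening filter. Ljung and Wahlberg [18] and Galrinho, Rojas and Hjalmarsson [11] let the fitted order $p$ grow, for linear systems under linear feedback; the condition in [11] is $p^{4+\delta}/n\to0$. Mikusheva and Sølvsten [20] show that feedback can make least squares inconsistent when there are many regressors, and they correct it for linear feedback and uncorrelated errors. Lin, Khamaru and Wainwright [16] treat general adaptive designs whose selection probabilities are known or consistently estimated. These results do not give the minimax rate when both the spectrum and the feedback are unknown and nonparametric.

We determine that rate and attain it adaptively. For stationary errors and causal feedback with overlap, this answers the two questions of [22] together. The feedback rule is never estimated. It may be nonlinear, change at every step and depend on the infinite past.

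The construction draws on several earlier ideas.

- Instruments are built recursively, as in Deshpande et al. [8]. Their analysis uses the energy identity of the normalized least mean squares filter [13], and is close to defensive forecasting [21].
- Balancing weights are combined with a fitted nuisance model, as in Athey, Imbens and Wager [3]. The nuisance is fitted on *later* observations, as with the forward deviations of Arellano and Bover [2].
- Bias is removed by Taylor expansion over independent subsamples, as in Koltchinskii and Li [14].
- The final selection uses pairwise tests, following Birgé [4]. The lower bound uses moment matching [15].

The main new ingredient is an estimator of a very long whitening filter that is almost unbiased and remains stable under arbitrary contamination of its input.

### 1.1 Notations and setup

We observe $(X_t,Y_t)$, $1\le t\le n$, where
$$Y_t=u(X_t)+\varepsilon_t,\qquad |u|\le L,$$
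and $X_t$ takes values in a measurable space. The process $(\varepsilon_t)_{t\in\mathbb Z}$ is centered, stationary and Gaussian with spectral density $f$. The covariance matrix of $(\varepsilon_1,\dots,\varepsilon_n)$ is $\Omega_n$.

Integrals over the unit circle are normalized, so that $E\varepsilon_t^2=\int f$, and $\|\cdot\|_2$ is the corresponding norm. A power series $a(z)=\sum_{k\ge0}a_kz^k$ acts on sequences by $(ax)_t=\sum_k a_kx_{t-k}$.

For a probability measure $\nu$ on the covariate space, put
$$\|g\|^2=\int g^2d\nu,\qquad \|g\|_0^2=\int\Big(g-\int g\,d\nu\Big)^2d\nu .$$
The second loss ignores the level of the function. The symbols $\lesssim,\gtrsim,\asymp$ denote comparisons up to constants independent of $n$.

### 1.2 Example

Let $X_t=\pm1$, and suppose that $X_t=1$ with conditional probability $3/4$ or $1/4$ according as $\varepsilon_{t-1}$ is positive or negative. Each $X_t$ is a fair coin. But if neighboring errors are correlated, then $E(\varepsilon_t\mid X_t)$ is a nonzero multiple of $X_t$. Comparing the two group means is inconsistent for $u(1)-u(-1)$.

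For AR(1) errors one can repair this by fitting one more parameter. In our setting the errors may have almost $n$ unknown parameters, and the feedback may be tailored to them.

### 1.3 Question of interest

What is the minimax rate when neither the correlations nor the feedback are known? Can it be reached without knowing the function class or the design distribution either?

Section 2 gives the conditions. Section 3 states the oracle inequality, and Section 4 the minimax rates. Section 5 contains an application, Section 6 a discussion, and Section 7 the proofs.

## 2 Some preliminaries

### 2.1 Conditions on the errors and the feedback

**Assumption 1:** For some $\Lambda\ge1$, $f\ge1/\Lambda$ and $\int f\le\Lambda$.

This is the stationary form of Assumption 1 in [22], and it allows long memory. Write
$$\log f(\theta)=\log\sigma^2+2\operatorname{Re}c(e^{i\theta}),\qquad c(z)=\sum_{k\ge1}c_k(f)z^k .$$
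The Wold representation is $\varepsilon=e^{c}\xi$. The innovations $\xi_t$ are i.i.d. $N(0,\sigma^2)$, and $1/\Lambda\le\sigma^2\le\Lambda$.

**Assumption 2:** The sequences $(\xi_t)_{t\in\mathbb Z}$ and $(X_t)_{t\ge1}$ are adapted to a filtration $(\mathcal F_t)$. For a probability measure $\nu$, a constant $\kappa$ and every $t\ge1$:

1. $\xi_t$ is independent of $\sigma(\mathcal F_{t-1},X_t)$;
2. $\kappa^{-1}\nu\le P(X_t\in\cdot\mid\mathcal F_{t-1})\le\kappa\nu$.

The first condition says that the covariate does not anticipate the new shock. The second is overlap. An i.i.d. design independent of the errors has $\kappa=1$. The system may have been running before observation began, so $X_t$ may depend on errors at times $s\le0$.

### 2.2 A measure of remote memory

Let $\mathcal A_m$ consist of the filters $A=e^{-\psi}$, where $\psi$ is a real polynomial of degree at most $m$, $\psi(0)=0$, and $1/n\le|A|\le\Lambda$ on the circle. These are whitening filters of Bloomfield's exponential model [5]. Define
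$$\delta_m^2(f)=\inf_{A\in\mathcal A_m}E\big((A\varepsilon)_t-\xi_t\big)^2=\inf_{A\in\mathcal A_m}E(A\varepsilon)_t^2-\sigma^2 .$$
This is the excess prediction error of the best such filter, with no charge for estimating it. For bounded $\log f$ and $\Lambda$ large enough, Section 7.2 shows that $\delta_m^2(f)\lesssim\sum_{k>m/2}c_k(f)^2+1/m$.

### 2.3 Metric entropy

Let $M(\epsilon)<\infty$ be the packing entropy of a class $\mathcal U$ in $L_2(\nu)$, and put $\epsilon_n=\inf\{\epsilon:M(\epsilon)\le n\epsilon^2\}$. For the statements about minimax rates we use the following condition.

**Assumption 3:** The class $\mathcal U$ is bounded by $L$ and is rich: $\liminf_{\epsilon\to0}M(\tau\epsilon)/M(\epsilon)>1$ for some $\tau\in(0,1)$. It contains $u_0+tu_1+t'$ for all small $|t|,|t'|$, where $u_1$ is bounded and has a symmetric, nondegenerate distribution under $\nu$.

For a bounded rich class, the minimax risk with i.i.d. Gaussian errors and an independent i.i.d. design from $\nu$ is of order $\epsilon_n^2$ (Yang and Barron [24]). Richness also implies $\epsilon_n^2\gtrsim n^{-1+b}$ for some $b>0$.

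## 3 Adaptation with respect to dependence, design and feedback

**THEOREM 1:** *Let $\mathcal N$ be a countable set of functions bounded by $L$, with weights $\Delta(g)$ satisfying $\sum_{g\in\mathcal N}e^{-\Delta(g)}\le1$. Let $1\le m\le n/(\log n)^{20}$. There is an estimator $\widehat u$, depending only on the data, $m$, $\mathcal N$ and $\Delta$, such that under Assumptions 1 and 2,*
$$E\|\widehat u-u\|_0^2\le Cr_n,\qquad E\|\widehat u-u\|^2\le Cr_n+2\,\frac{\mathbf 1'\Omega_n\mathbf 1}{n^2},$$
*where*
$$r_n=\inf_{g\in\mathcal N}\Big\{\|u-g\|_0^2+\frac{\Delta(g)}n\Big\}+\frac{\log n}n+\delta_m^2(f).$$
*The constant $C$ depends only on $L$, $\Lambda$ and $\kappa$.*

REMARK: The family $\mathcal A_m$ has $m$ free parameters, so covering it as in [22] would cost a term of order at least $m/n$. No such term appears.

REMARK: The estimator does not use $\nu$. If $\mathcal N$ consists of sup-norm nets, the resulting bound holds for all design distributions at once. The set $\mathcal N$ and its weights may depend on $n$, so continuous hyper-parameters can be discretized as in [22, Section 4].

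## 4 Minimax rates under unknown feedback

Fix $K>0$, $\gamma\in[0,1)$ and a finite symmetric set $\Theta$ of frequencies containing $0$. Consider even spectral densities
$$f(\theta)=f_1(\theta)\prod_{\vartheta\in\Theta}|1-e^{i(\theta-\vartheta)}|^{-\gamma_\vartheta},\qquad 0\le\gamma_\vartheta=\gamma_{-\vartheta}\le\gamma. \tag{4.1}$$
We use two families of such densities.

- The family $\Xi_\alpha$, $\alpha>0$, requires $|\log f_1|\le K$ and $\sum_{k>j}c_k(f_1)^2\le K^2j^{-2\alpha}$ for all $j\ge1$.
- The family $\mathrm{ARMA}_p$, $p\ge1$, requires $f_1=\sigma^2|P_1/P_2|^2$ with $|\log\sigma^2|\le K$. Each $P_j$ is a real polynomial of degree at most $p$, with $P_j(0)=1$, no zeros in the closed unit disc, and $|\log|P_j||\le K$ on the circle.

Let $R(\mathcal U;\Xi;n)$ be the minimax risk for the loss $\|\cdot\|^2$. The maximum is over $u\in\mathcal U$, $f\in\Xi$ and all designs satisfying Assumption 2 with given $\nu$ and $\kappa\ge2$.

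**THEOREM 2:** *Let $(\mathcal U_i,\nu_i)$, $i\ge1$, satisfy Assumption 3, with corresponding rates $\epsilon_{n,i}$. Put $m=\lfloor ne^{-(\log\log n)^2}\rfloor$. A single estimator attains both of the following minimax rates, for every $i,\kappa,K,\gamma$ and $\Theta$.*

*(a) For every $\alpha>0$,*
$$R(\mathcal U_i;\Xi_\alpha;n)\asymp\epsilon_{n,i}^2+n^{\gamma-1}+n^{-2\alpha}.$$

*(b) For every sequence $p\le m/(\log n)^2$,*
$$R(\mathcal U_i;\mathrm{ARMA}_p;n)\asymp\epsilon_{n,i}^2+n^{\gamma-1}.$$

*With the largest $m$ allowed in Theorem 1, part (b) holds for all $p\le n/(\log n)^{22}$.*

The terms $\epsilon_{n,i}^2$ and $n^{\gamma-1}$ are already present without feedback. The next theorem shows that the extra term is necessary and that the range of $p$ is almost the largest possible.

**THEOREM 3:** *Let $(\mathcal U,\nu)$ satisfy Assumption 3.*

*(a) For $0<\alpha<1/2$ there is one $f\in\Xi_\alpha$, not depending on $n$, with $R(\mathcal U;\{f\};n)\gtrsim n^{-2\alpha}$.*

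*(b) For every $b>0$, $R(\mathcal U;\mathrm{ARMA}_n;n)\gtrsim n^{-b}$.*

*Both bounds hold even if $X_1,\dots,X_n$ are required to be i.i.d. with law $\nu$.*

Thus the term $n^{-2\alpha}$ is unavoidable even when the law of the errors and the law of the covariates are both known.

## 5 An example application

Let $\nu$ be Lebesgue measure on $[0,1]^d$. Take a countable list of the Besov classes considered in [22], with smoothness $s$ and interaction order $r\le d$. They satisfy Assumption 3 with $u_0=0$ and $u_1(x)=x_1-1/2$, and $\epsilon_n^2\asymp n^{-2s/(2s+r)}$. The adaptive minimax rate over $\Xi_\alpha$ is
$$n^{-2s/(2s+r)}+n^{\gamma-1}+n^{-2\alpha}.$$
The last term is dominated by the others exactly when
$$\alpha\ge\min\Big\{\frac{s}{2s+r},\frac{1-\gamma}2\Big\}.$$

In particular, $\alpha=1/2$ always suffices. This covers every density (4.1) for which $\log f_1$ has bounded variation. Examples are independent errors, AR(1) errors, long-memory fractional ARIMA errors, and their sign-alternating versions. For all of these, unknown feedback leaves the rate unchanged.

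## 6 Conclusion and discussion

Up to logarithmic factors in the lag, unknown feedback is harmful only through dependence that reaches further back than the length of the sample. Shorter dependence need not be estimated at the target rate.

Several questions remain. We have not determined the rate for ARMA orders between $n/(\log n)^{22}$ and $n$, and the logarithmic powers are not optimized. The lower bound uses feedback from before the sample, so a design started afresh at time $1$ may allow better rates. Non-stationary errors and designs without overlap are not covered. Like the estimator of [22], ours is a theoretical construction.

## 7 Proofs of the results

We take $n$ large. For bounded $n$, any choice of $\widehat g\in\mathcal N$ in (7.7) satisfies Theorem 1. Constants $C$ depend only on $L,\Lambda,\kappa$ and, in Sections 7.2 and 7.3, on the classes. For a sequence $x$, write $|x|_n^2=\sum_{t=1}^nx_t^2$. Put
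$$\lambda=\lceil\log n\rceil,\qquad n_0=\lfloor n/3\rfloor,\qquad q=m\lambda^3,\qquad\beta^2=\lambda^{13}m/n\le C\lambda^{-7}.$$
Divide time into $I_0=[1,n_0]$, $I_1=(n_0,2n_0]$ and $I_2=(2n_0,n]$. For $1\le k\le n_0$ let
$$\eta_k=\frac1{k\log^2(n/k)},\qquad\|b\|_*^2=\sum_{k=1}^{n_0}\frac{b_k^2}{\eta_k}.$$
Then $\sum_k\eta_k\le C$, and $\|b\|_*\le\lambda\sqrt q\,\|b\|_2$ if $b$ has degree at most $q$.

Let $\Pi$ be the Fourier projection onto frequencies $1,\dots,m$. It is a contraction in $L_2$ and has norm at most $C\lambda$ in $L_\infty$. For this and the other classical facts on trigonometric series used below, see [25].

### 7.1 Proof of Theorem 1

We prove a stronger statement. Fix $A=e^{-\psi}\in\mathcal A_m$, and let $A^q$ and $B$ be the truncations of $A$ and $1/A$ at degree $q$. Fix a real polynomial $a$ of degree at most $n_0$, with $a_0=1$ and $|a|\le2\Lambda$ on the circle. Put $\zeta=A\varepsilon-\xi$ and $\zeta'=a\varepsilon-\xi$. We show that Theorem 1 holds with $\delta_m^2(f)$ replaced by
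$$E\zeta_1'^2+\beta^2E\zeta_1^2+\|a-A^q\|_*^2/n. \tag{7.1}$$
The estimator uses neither $A$ nor $a$. The theorem follows by taking $a=A^q$ and using Lemma 1.

Each candidate $g$ will be tested by correlating its whitened residuals on $I_1$ with an instrument. The instrument uses only the past and the current covariate. The whitening filter is estimated on $I_2$.

#### 7.1.1 Estimating the filter from the future

Put
$$\ell=\lfloor n/\lambda^{10}\rfloor,\quad N=16\lambda\ell,\quad H=\Big\lfloor\frac{n_0}{4(\lambda+1)^2}\Big\rfloor,\quad G_\theta(z)=\Big(\frac1\ell\sum_{k=0}^{\ell-1}e^{-ik\theta}z^k\Big)^{15\lambda}.$$
Then $q\le\ell$ and $N/H\asymp\lambda^{-7}$. Choose in $I_2$ disjoint intervals of length $4H$, called cells, indexed by $(j,l)$ with $0\le j,l\le\lambda$. Let $W_{jl}$ be the third quarter of the cell and $W_{jl}^+$ its last three quarters.

Given a real sequence $r$ on $I_2$, set $y^\theta=G_\theta r$ and
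$$\widehat f_{jl}(\theta)=\frac1H\operatorname{Re}\sum_{t\in W_{jl}}\sum_{|k|\le N}y_t^\theta\,\overline{y_{t-k}^\theta}\,e^{ik\theta}.$$
Write $[x]_{\mathcal C}$ for the point of a closed convex set $\mathcal C$ nearest to $x$. Define the following functions of $\theta$:
$$\widetilde f_j=[\widehat f_{j0}]_{[n^{-1},n^3]},\qquad d_{jl}=[\widehat f_{jl}/\widetilde f_j-1]_{[-1/2,1/2]},$$
$$\varphi_j=\log\widetilde f_j+\sum_{k=1}^\lambda\frac{(-1)^{k+1}}k\prod_{l=1}^kd_{jl},\qquad\psi_j=\Pi\varphi_j,$$
$$\Psi=\exp\big(-[\psi_0]_{\{\operatorname{Re}z\ge-\log\lambda\}}\big)\sum_{k=0}^\lambda\frac1{k!}\prod_{j=1}^k[\psi_0-\psi_j]_{\{|z|\le1\}}.$$
Finally let $\widehat A(r)=1+\sum_{k=1}^q(\operatorname{Re}\Psi_k)z^k$, where $\Psi_k$ are the Fourier coefficients of $\Psi$.

Lemma 2 shows that $\widehat A(B\xi)$ depends only on $(\xi_t)_{t\in I_2}$. It also gives an event $\mathcal E$, determined by these innovations, with $P(\mathcal E^c)\le n^{-10}$ and the following two properties.

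*Stability.* On $\mathcal E$, for all real sequences $h,h'$ and constants $|\mu|\le2L$,
$$\|\widehat A(B\xi+Bh'+h+\mu)-\widehat A(B\xi)\|_2\le\frac{C\lambda^4}{\sqrt n}\big(|h|_n+|h'|_n\big)+\frac{C\lambda^2}{\sqrt\ell}1_{\{\mu\ne0\}}. \tag{7.2}$$

*Accuracy in a fixed direction.* For every unit vector $b\in\mathbb R^q$ and $x\ge1$,
$$P\Big(\mathcal E,\ \Big|\sum_{k=1}^qb_k\big(\widehat A(B\xi)-A\big)_k\Big|>C\lambda^4\sqrt{x/n}\Big)\le2e^{-x}. \tag{7.3}$$

#### 7.1.2 Constructing the instruments

For an ordered pair $(g_1,g_2)$ of candidates, put
$$r_t=Y_t-g_1(X_t),\qquad v_t=(g_2-g_1)(X_t)-\bar v,\qquad\widehat s^{\,2}=\frac1n+\frac1{n_0}\sum_{t\in I_0}v_t^2,$$
where $\bar v$ is the average of $(g_2-g_1)(X_t)$ over $I_0$. For $t\in I_1$ define the $\mathcal F_{t-1}$-measurable vector
$$\Phi_t=\Big(1,\ (\sqrt{\eta_k}\,r_{t-k})_{1\le k\le n_0},\ (\sqrt{\eta_k}\,v_{t-k}/\widehat s)_{1\le k\le n_0}\Big).$$
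Starting from $S_{n_0}=0$, let
$$w_t=\frac{v_t-\langle S_{t-1},\Phi_t\rangle}{1+|\Phi_t|^2},\qquad S_t=S_{t-1}+w_t\Phi_t.$$
Sums involving $w_t$ or $\Phi_t$ run over $I_1$. Since $v_t=w_t+\langle S_t,\Phi_t\rangle$, telescoping gives
$$Q:=1+\sum w_tv_t=1+\sum w_t^2\big(1+\tfrac12|\Phi_t|^2\big)+\tfrac12|S_{2n_0}|^2.$$
Hence $1+\sum w_t^2\le Q$. Cauchy–Schwarz then gives $Q\le1+\sum_{I_1}v_t^2\le Cn$. Also
$$Q\ge\frac12\sum\frac{(v_t-\langle S_{t-1},\Phi_t\rangle)^2}{1+|\Phi_t|^2}. \tag{7.4}$$
Finally $|S_{2n_0}|^2\le2Q$. So for every polynomial $b$ of degree at most $n_0$ with $b_0=0$, random or not,
$$\Big|\sum w_t\Big|\le\sqrt{2Q},\quad\Big|\sum w_t(br)_t\Big|\le\|b\|_*\sqrt{2Q},\quad\Big|\sum w_t(bv)_t\Big|\le\widehat s\,\|b\|_*\sqrt{2Q}. \tag{7.5}$$

#### 7.1.3 The estimator

With $\widehat\sigma^2=|Y|_n^2/n$, define
$$Z(g_1,g_2)=Q^{-1/2}\sum w_t\big(\widehat A(r)r\big)_t,$$
$$\operatorname{crit}(g)=\sqrt{\Delta(g)}+\sup_{g'\in\mathcal N}\Big(|Z(g,g')|-(2\widehat\sigma+1)\sqrt{\Delta(g')}\Big)_+. \tag{7.6}$$
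Let $\widehat g$ be the first candidate, in a fixed enumeration, with $\operatorname{crit}(\widehat g)\le\inf\operatorname{crit}+1$. Set
$$\widehat u=\widehat g+\frac1n\sum_{t=1}^n\big(Y_t-\widehat g(X_t)\big). \tag{7.7}$$

#### 7.1.4 An event of high probability

Fix $g^*\in\mathcal N$. For $g\in\mathcal N$ write
$$\mu_g=\int(u-g)d\nu,\quad h_t^g=(u-g)(X_t)-\mu_g,\quad V_g=\|g-g^*\|_0^2,\quad x_g=\Delta(g)+\lambda.$$
Abbreviate $h^{g^*}$ to $h^*$. Put $T=1+|\varepsilon|_n^2/n$ and $\varepsilon''=(1/A-B)A\varepsilon$. The residual of $g$ is
$$Y-g(X)=B\xi+B\zeta+(h^g+\varepsilon'')+\mu_g. \tag{7.8}$$
Since $\sum_ge^{-x_g}\le1/n$, the following statements hold together, for all $g$, with probability at least $1-C/n$.

**(i)** The event $\mathcal E$ occurs, $|\varepsilon''|_n\le1$, $T\le C\lambda$ and $\widehat\sigma^2\ge\sigma^2/2$.

The second bound follows from Lemma 1 and the third from Gaussian tails. For the last, use Markov's inequality and $E[\exp(-Y_t^2/(2\sigma^2))\mid\mathcal F_{t-1},X_t]\le2^{-1/2}$.

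**(ii)** For both pairs $(g^*,g)$ and $(g,g^*)$,
$$\Big|\sum w_t\xi_t\Big|\le\sqrt Q\big(\sigma\sqrt{2\Delta(g)}+C\sqrt\lambda\big),\qquad\Big|\sum w_t\big((\widehat A(B\xi)-A^q)r\big)_t\Big|\le C\beta\sqrt{Qx_g}.$$

The first bound is Lemma 3(a). For the second, the vector $(\sum_tw_tr_{t-k})_{1\le k\le q}$ is $\mathcal F_{2n_0}$-measurable and has length at most $\lambda\sqrt{2qQ}$ by (7.5). The innovations in $I_2$ are independent of $\mathcal F_{2n_0}$, so (7.3) applies conditionally. Note that $\lambda^5\sqrt{q/n}=\beta$.

**(iii)** $|h^*|_n^2\le C(n\|u-g^*\|_0^2+\lambda)$ and $|h^g-h^*|_n^2\le C(nV_g+x_g)$.

These follow from Lemma 3(b) and the upper bound in Assumption 2.

**(iv)** For the pair $(g,g^*)$,
$$n\widehat s^{\,2}\ge nV_g/C-Cx_g,\qquad Q\ge\frac{V_g}C\sum\frac1{1+|\Phi_t|^2}-Cx_g.$$

By overlap, $E[((g^*-g)(X_t)-y)^2\mid\mathcal F_{t-1}]\ge V_g/\kappa$ for every $\mathcal F_{t-1}$-measurable $y$. For the first bound, apply Lemma 3(b) to $\sum_{t=2}^{n_0}(v_t-v_{t-1})^2\le4n_0\widehat s^{\,2}$; these differences do not involve $\bar v$. For the second, apply it to (7.4) after clipping $\langle S_{t-1},\Phi_t\rangle$ to $[-4L,4L]$. Clipping can only decrease the summands.

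From now on we work on this event. Put
$$\Gamma=|\zeta'|_n+\beta|\zeta|_n+|h^*|_n+\|a-A^q\|_*+\sqrt\lambda .$$

#### 7.1.5 A good candidate passes all tests

Let $(g_1,g_2)$ be $(g^*,g)$ or $(g,g^*)$. On $I_1$,
$$\begin{aligned}\widehat A(r)r={}&\big(\widehat A(r)-\widehat A(B\xi)\big)r+\big(\widehat A(B\xi)-A^q\big)r+(A^q-a)r\\&+\xi+\zeta'+ah^*+a(1)\mu_{g^*}+a\big[(g^*-g_1)(X)\big].\end{aligned}$$
Multiply by $w_t/\sqrt Q$ and sum. By (7.5), (7.2) and (7.8), the first term contributes at most $C(\beta|\zeta|_n+\beta|h^{g_1}|_n+1)$, because $\lambda^3\sqrt{q/\ell}\le C$. The second and fourth terms are bounded in (ii), and the third and seventh by (7.5). By Cauchy–Schwarz, the fifth and sixth contribute at most $|\zeta'|_n+2\Lambda|h^*|_n$. Since $\beta\to0$,
$$\Big|Z(g_1,g_2)-Q^{-1/2}\sum w_t\big(a[(g^*-g_1)(X)]\big)_t\Big|\le(\sqrt2\sigma+1)\sqrt{\Delta(g)}+C\Gamma+C\beta|h^{g_1}-h^*|_n. \tag{7.9}$$
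Taking $g_1=g^*$ and using $2\widehat\sigma\ge\sqrt2\sigma$, we obtain
$$\operatorname{crit}(g^*)\le\sqrt{\Delta(g^*)}+C\Gamma. \tag{7.10}$$

#### 7.1.6 A distant candidate fails a test

Now take $(g_1,g_2)=(g,g^*)$. The sum in (7.9) equals
$$Q-1+\sum w_t\big((a-1)v\big)_t+a(1)\bar v\sum w_t.$$
We have $\|a-1\|_*\le\|a-A^q\|_*+\Lambda\lambda\sqrt q$. The sequence $v$ is $h^g-h^*$ minus its average over $I_0$. Therefore $|v|_n\le C|h^g-h^*|_n$ and
$$\widehat s\le C\min\big\{1,(1+|h^g-h^*|_n)/\sqrt n\big\}.$$
Combining (7.5), (7.9) and (iii) gives
$$|Z(g,g^*)|\ge\sqrt Q-C\beta\sqrt{nV_g}-C\sqrt{\Delta(g)}-C\Gamma. \tag{7.11}$$

Suppose $nV_g\ge C_1x_g$ for a sufficiently large constant $C_1$. Then (iii) and (iv) give $|v|_n^2/\widehat s^{\,2}\le Cn$. As $\sum\eta_k\le C$ and $|r|_n^2\le CnT$, it follows that $\sum(1+|\Phi_t|^2)\le CnT$. By (iv) and Cauchy–Schwarz,
$$Q\ge nV_g/(CT)-Cx_g.$$
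Since $\beta^2T\le C\lambda^{-6}$, the term $C\beta\sqrt{nV_g}$ in (7.11) can be absorbed. This yields
$$nV_g\le CT\big(Z(g,g^*)^2+\Delta(g)+\Gamma^2\big). \tag{7.12}$$
If $nV_g<C_1x_g$, then (7.12) holds trivially.

#### 7.1.7 Bounding the risk

By (7.6) and (7.10),
$$\sqrt{\Delta(\widehat g)}+|Z(\widehat g,g^*)|\le(2\widehat\sigma+2)\sqrt{\Delta(g^*)}+C\Gamma.$$
Since $\widehat\sigma^2\le CT$, (7.12) and (iii) imply
$$n\|\widehat g-u\|_0^2+|h^{\widehat g}|_n^2\le CT^2\Big(n\|u-g^*\|_0^2+\Delta(g^*)+\lambda+|\zeta'|_n^2+\beta^2|\zeta|_n^2+\|a-A^q\|_*^2\Big).$$
Outside our event the left side is at most $Cn$, which adds at most $C$ to its expectation. We have $ET^4\le C$, so $E(T^2\chi^2)\le CE\chi^2$ for every centered Gaussian variable $\chi$. Taking expectations and optimizing over $g^*$ proves the bound for $\|\widehat u-u\|_0=\|\widehat g-u\|_0$.

Finally, (7.7) gives
$$\int(\widehat u-u)d\nu=\frac1n\sum_{t=1}^n\varepsilon_t+\frac1n\sum_{t=1}^nh_t^{\widehat g}.$$
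Its second moment is at most $2\,\mathbf 1'\Omega_n\mathbf 1/n^2+2E|h^{\widehat g}|_n^2/n$. This completes the proof. ∎

### 7.2 Proof of Theorem 2

Let $\mathcal N$ be the union of maximal $2\epsilon_{n,i}$-packings of the classes. Give the elements of the $i$th packing the weight $4n\epsilon_{n,i}^2+2\log(i+1)$. For $u\in\mathcal U_i$, the infimum in Theorem 1 is $O(\epsilon_{n,i}^2)$. By richness, so are $(\log n)/n$ and $1/m$.

Both spectral families satisfy Assumption 1 uniformly, and we may enlarge $\Lambda$ when needed. Since $f\le C|\theta|^{-\gamma}$ near zero, $\mathbf 1'\Omega_n\mathbf 1/n^2\le Cn^{\gamma-1}$. For the upper bounds it remains to control the memory term.

*Choice of $A$.* Let $\psi$ be the average of the partial sums of $c$ of orders $\lceil m/2\rceil,\dots,m$, and put $A=e^{-\psi}$. Such de la Vallée Poussin means are bounded operators in $L_\infty$. Moreover, for $|\theta|\le\pi$,
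$$\sum_{k\le j}\frac{\cos k\theta}k=-\log\max(|\theta|,1/j)+O(1).$$
Hence $|A|^2\asymp\prod_\vartheta\max(|\theta-\vartheta|,1/m)^{\gamma_\vartheta}$, with distances taken on the circle. Thus $A\in\mathcal A_m$.

The function $|e^{c-\psi}|^2=|A|^2f/\sigma^2$ is bounded outside the $1/m$-neighborhood of $\Theta$. Its integral over that neighborhood is $O(1/m)$. Use $|e^z-1|\le|z|\max(1,|e^z|)$ and $c_k(f)=c_k(f_1)+O(1/k)$ to obtain
$$E\zeta_1^2=\sigma^2\|e^{c-\psi}-1\|_2^2\le C\Big(\sum_{k>m/2}c_k(f_1)^2+\frac1m\Big). \tag{7.13}$$

*Upper bound in (b).* The bound $|\log|P_j||\le K$ extends to the unit disc by the maximum principle. Bernstein's inequality gives $|P_j'|\le3pe^K$ for $|z|\le1+1/p$. So $\log P_j$ is analytic with bounded real part on $|z|\le1+1/(Cp)$. It follows that $|c_k(f_1)|\le Ce^{-k/(Cp)}$. If $p\le2m/(\log n)^2$, then (7.13) is $O(1/m)$. This covers both choices of $m$.

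*Upper bound in (a).* We may assume $\alpha<1/2$. Otherwise use $\Xi_\alpha\subset\Xi_{\alpha'}$, with $\alpha'<1/2$ chosen so that $n^{-2\alpha'}\lesssim\epsilon_{n,i}^2$.

For $0<\alpha<1$, Parseval's identity shows that the conditions
$$\sum_{k>j}|F_k|^2\le Cj^{-2\alpha}\ \ (j\ge1)\qquad\text{and}\qquad\|F(\cdot+\omega)-F\|_2\le C|\omega|^\alpha \tag{7.14}$$
are equivalent, up to constants, for power series bounded in $L_2$. They hold for $c$ and $\psi$. They therefore hold for $A_\infty=e^{-c}$ and for $A$, because $e^{-z}$ is Lipschitz on $\operatorname{Re}z\ge-\log\Lambda$.

Let $a$ be the Fejér mean of $A_\infty$ of degree $n_0$. Then $a_0=1$, $|a|\le\Lambda$ and $|a_k|\le|(A_\infty)_k|$. Summing over dyadic blocks,
$$\|a-A^q\|_*^2\le C\sum_{2^j\le n}2^{j(1-2\alpha)}\log^2(2n/2^j)\le Cn^{1-2\alpha}.$$

The ratio $|A_\infty(\theta+\omega)/A_\infty(\theta)|^2=f(\theta)/f(\theta+\omega)$ is bounded when $\operatorname{dist}(\theta,\Theta)\ge|\omega|$. Its integral over the remaining $\theta$ is $O(|\omega|)$. Arguing as for (7.13), and using (7.14) for $c$,
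$$\|A_\infty(\cdot+\omega)/A_\infty-1\|_2\le C|\omega|^\alpha.$$
Integrating against the Fejér kernel gives $E\zeta_1'^2=\sigma^2\|a/A_\infty-1\|_2^2\le Cn^{-2\alpha}$. Lastly, by (7.13) and the choice of $m$,
$$\beta^2E\zeta_1^2\le C\lambda^{13}(m/n)^{1-2\alpha}n^{-2\alpha}\le Cn^{-2\alpha}.$$
Thus (7.1) is $O(n^{-2\alpha})$.

*Lower bounds.* Both families contain $f=1$. With an independent design, this gives $\epsilon_{n,i}^2$ by [24].

Both also contain $f=|1-e^{i\theta}|^{-\gamma}$, for which $\mathbf 1'\Omega_n^{-1}\mathbf 1\asymp n^{1-\gamma}$ (Adenstedt [1]). Under an independent design, the Kullback–Leibler divergence between the models with $u_0$ and $u_0+t'$ is $t'^2\mathbf 1'\Omega_n^{-1}\mathbf 1/2$. The two-point bound gives $n^{\gamma-1}$.

The term $n^{-2\alpha}$ follows from Theorem 3(a) if $\alpha<1/2$, and it is $O(\epsilon_{n,i}^2)$ otherwise. ∎

### 7.3 Proof of Theorem 3

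Take $\sigma=1$. For (a), let
$$\varepsilon_t=\xi_t+b_0\sum_{j\ge0}2^{-j\alpha}\xi_{t-2^j}.$$
For small $b_0>0$ this filter is within $1/2$ of $1$ on the disc, so the $\xi_t$ are the innovations. By (7.14), applied to the filter and to its logarithm, $f\in\Xi_\alpha$ when $b_0$ is small enough. Let $J$ be the power of two in $[2n,4n)$, and put $\delta=b_0J^{-\alpha}$.

For (b), take $J=n$, $\delta=n^{-b/2}$ and $\varepsilon_t=\xi_t+\delta\xi_{t-n}$. This belongs to $\mathrm{ARMA}_n$ for large $n$.

In both cases put $\xi_t^-=\xi_{t-J}$ and write
$$\varepsilon_t=\delta\xi_t^-+\varepsilon_t',\qquad1\le t\le n.$$
The $\xi_t^-$ are $\mathcal F_0$-measurable and occur in none of $\varepsilon_1',\dots,\varepsilon_n'$. The innovations $\xi_1,\dots,\xi_n$ alone contribute at least $I/4$ to the covariance of $\varepsilon'$. So $\varepsilon'$ is distributed as i.i.d. $N(0,1/4)$ noise plus an independent Gaussian vector.

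Fix $k_0$ with $n\delta^{k_0+1}\to0$. Define polynomials $D_k$ and the Hermite polynomials $\mathrm{He}_k$ by the expansions at $z=0$
$$\frac{e^{zy}}{\int e^{zu_1}d\nu}=\sum_kD_k(y)\frac{z^k}{k!},\qquad e^{zy-z^2/2}=\sum_k\mathrm{He}_k(y)\frac{z^k}{k!}.$$
By the symmetry of $u_1$, $\int D_k(\pm u_1)d\nu=0$ for $k\ge1$. The Hermite polynomials are linearly independent on $[-1,1]$. Hence there are bounded functions $\chi_1,\dots,\chi_{k_0}$ with
$$E[\chi_k(\xi_1^-)\mathrm{He}_l(\xi_1^-)]=1_{\{k=l\}},\qquad0\le l\le k_0.$$

Consider the two regression functions $u_\pm=u_0\pm\delta\rho u_1$. Under $u_\pm$, draw $X_t$, using fresh randomness, from the $\nu$-density
$$1+\sum_{k=1}^{k_0}\rho^kD_k(\mp u_1(x))\,\chi_k(\xi_t^-).$$
For a small fixed $\rho>0$ this density lies in $[1/2,2]$, so Assumption 2 holds. The pairs $(X_t,\xi_t^-)$ are i.i.d. and independent of $\varepsilon'$. Since $E\chi_k(\xi_t^-)=0$, each $X_t$ has law $\nu$.

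Now $Y_t-u_0(X_t)=\delta U_t+\varepsilon_t'$, where $U_t=\xi_t^-\pm\rho u_1(X_t)$. By construction, $E[\mathrm{He}_k(\xi_t^-)\mid X_t]=\rho^kD_k(\mp u_1(X_t))$ for $k\le k_0$. Therefore
$$E[e^{zU_t}\mid X_t]=\frac{e^{z^2/2}}{\int e^{\rho zu_1}d\nu}+O(z^{k_0+1}).$$
So the first $k_0$ conditional moments of $U_t$ agree under the two hypotheses. The conditional absolute moment of order $k_0+1$ is uniformly bounded.

Expand the translated $N(0,1/4)$ density in $L_1$ to order $k_0$. The two laws of $(X_t,\delta U_t+N(0,1/4))$ are then seen to be within $C\delta^{k_0+1}$ in total variation. Adding the remaining independent Gaussian vector cannot increase the distance. The two laws of the full data are thus within $Cn\delta^{k_0+1}\to0$. Since $\|u_+-u_-\|\asymp\delta$, the two-point bound gives a risk of order at least $\delta^2$. ∎

### 7.4 Lemmas and their proofs

**Lemma 1:** *For $A=e^{-\psi}\in\mathcal A_m$,*
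$$\sum_{k>q}\big(|A_k|+|(1/A)_k|\big)\le n^{-20}.$$
*The function $f^\circ=\sigma^2|B|^2$ satisfies $1/C\le f^\circ\le Cn^2$ and $\|\Pi\log f^\circ-\psi\|_\infty\le n^{-10}$. Moreover,*
$$|G_\theta(e^{i\omega})|^2\frac{f^\circ(\omega)}{f^\circ(\theta)}\le C\big(1_{\{|\theta-\omega|\le2\pi/\ell\}}+n^{-10}\big). \tag{7.15}$$

**Proof:** On the circle, $|\operatorname{Re}\psi|\le\lambda$ and $\psi=\Pi(2\operatorname{Re}\psi)$, so $|\psi|\le C\lambda^2$. As $\psi$ has degree at most $m$, the same bound holds on $|z|=1+1/m$ with a larger constant. Cauchy's estimate bounds the $k$th coefficient of $e^{\pm\psi}$ by $e^{C\lambda^2}2^{-k/m}$. Summing over $k>m\lambda^3$ proves the first claim.

It follows that $\log f^\circ=\log\sigma^2+2\operatorname{Re}\psi+O(n^{-20})$, which gives the next two claims.

Bernstein's inequality bounds the derivative of $\operatorname{Re}\psi$ in $\theta$ by $m\lambda\le\ell$. So $f^\circ(\omega)\le Cf^\circ(\theta)$ when $|\theta-\omega|\le2\pi/\ell$, and there $|G_\theta|\le1$. Elsewhere $|G_\theta(e^{i\omega})|\le2^{-15\lambda}\le n^{-10}$. This proves (7.15). ∎

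**Lemma 2:** *The filter $\widehat A(B\xi)$ depends only on $(\xi_t)_{t\in I_2}$. There is an event $\mathcal E$ determined by these variables, with $P(\mathcal E^c)\le n^{-10}$, for which (7.2) and (7.3) hold.*

**Proof:** *Step 1: the uncontaminated input.* Take $r=B\xi$. The filter $G_\theta B$ has degree at most $N\le H$. So $y^\theta$ on $W_{jl}^+$, and hence $\widehat f_{jl}$, depends only on the innovations in cell $(j,l)$. Different cells give independent estimates. All nonzero autocovariances of $y^\theta$ enter the definition of $\widehat f_{jl}$, and $G_\theta(e^{i\theta})=1$. Therefore
$$E\widehat f_{jl}(\theta)=f^\circ(\theta).$$

By (7.15), the linear map from the standardized innovations to $y^\theta$ has squared operator norm at most $Cf^\circ(\theta)$, and $E|y_t^\theta|^2\le Cf^\circ(\theta)/\ell$. As a quadratic form in $y^\theta$, $\widehat f_{jl}$ has Hilbert–Schmidt norm at most $\sqrt{(2N+1)/H}$ and operator norm at most $(2N+1)/H$. As a form in the standardized innovations, its Hilbert–Schmidt norm is thus at most $C\lambda^{-7/2}f^\circ(\theta)$.

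A quadratic form in standard normal variables, with symmetric matrix $M$, deviates from its mean by more than $2\sqrt x\|M\|_{HS}+2x\|M\|_{op}$ with probability at most $2e^{-x}$ [6, Example 2.12]. Apply this with $x=20\lambda$ to $\widehat f_{jl}(\theta)$ and to $\sum_{W_{jl}^+}|y_t^\theta|^2$, at $n^5$ equally spaced frequencies. Both forms, and $f^\circ$, are trigonometric polynomials in $\theta$ of degree at most $n$. Bernstein's inequality and $1/C\le f^\circ\le Cn^2$ extend the resulting bounds to every frequency. With probability at least $1-n^{-10}$, every cell therefore satisfies
$$\Big|\frac{\widehat f_{jl}(\theta)}{f^\circ(\theta)}-1\Big|\le\lambda^{-2},\qquad\sum_{t\in W_{jl}^+}|y_t^\theta|^2\le\frac{CHf^\circ(\theta)}\ell\qquad\text{for all }\theta. \tag{7.16}$$
Call a cell good if it satisfies (7.16), and let $\mathcal E$ be the event that all cells are good.

*Step 2: bias.* We always have $|\varphi_j|\le C\lambda$, $|\psi_j|\le C\lambda^2$ and $|\Psi|\le e\lambda$.

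Condition on the innovations of cell $(j,0)$, and suppose that this cell is good. The $d_{jl}$, $l\ge1$, are then independent, and their clipping is inactive when cell $(j,l)$ is good. Since $E(\widehat f_{jl}/f^\circ)^2\le C$, Cauchy–Schwarz shows that their conditional mean is $f^\circ/\widehat f_{j0}-1+O(n^{-5})$. The conditional mean of $\varphi_j$ is therefore a Taylor expansion of $\log f^\circ$, with error $O(n^{-5}+(2\lambda^{-2})^\lambda)$. Uniformly in $\theta$,
$$E\varphi_j=\log f^\circ+O(n^{-5}),\qquad E\psi_j=\psi+O(\lambda n^{-5}).$$

If all cells of row $j$ are good, then $\varphi_j=\log f^\circ+O(\lambda^{-2})$ and $\psi_j=\psi+O(\lambda^{-1})$ uniformly. So the clippings in $\Psi$ are inactive on good rows. Condition on a good row $0$. The factors $[\psi_0-\psi_j]_{\{|z|\le1\}}$ are independent, with mean $\psi_0-\psi+O(\lambda n^{-5})$. Summing the exponential series gives, uniformly in $\theta$,
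$$E\Psi=A+O(n^{-4}). \tag{7.17}$$

*Step 3: stability.* Work on $\mathcal E$, and add $Bh'+h+\mu$ to the input. Put
$$D(\theta)^2=\frac\ell{Hf^\circ(\theta)}\sum_{j,l}\sum_{t\in W_{jl}^+}\big|\big(G_\theta(Bh'+h+\mu)\big)_t\big|^2.$$
By (7.16) and the operator norm bound in Step 1, each $\widehat f_{jl}$ changes by at most $C\lambda f^\circ(D+D^2)$.

If $\lambda D$ is below a small constant, then $\log\widetilde f_j$ and each $d_{jl}$ change by at most $C\lambda D$. So does $\varphi_j$, because $|d_{jl}|\le1/2$. Otherwise use $|\varphi_j|\le C\lambda$. In both cases the change in $\varphi_j$ is at most $C\min(\lambda^2D,\lambda)$.

For $\mu=0$, apply Parseval's identity to $h$ and $h'$ restricted to $I_2$, and integrate (7.15) in $\theta$. Using also $f^\circ\ge1/C$, we get
$$\|D\|_2^2\le\frac CH\big(|h|_n^2+|h'|_n^2\big)\le\frac{C\lambda^2}n\big(|h|_n^2+|h'|_n^2\big).$$
A constant $\mu$ adds at most $n^{-5}$ to $D$ outside the set $|\theta|\le2\pi/\ell$, and this set has measure $2/\ell$. So the $L_2$ change in each $\varphi_j$, and hence in each $\psi_j$, is at most
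$$C\lambda^3n^{-1/2}\big(|h|_n+|h'|_n\big)+C\lambda\ell^{-1/2}1_{\{\mu\ne0\}}.$$
Pointwise, $\Psi$ is Lipschitz in $\psi_j$ with constant $C\lambda/j!$, for $0\le j\le\lambda$. This proves (7.2).

*Step 4: concentration.* Let $F$ be the sum in (7.3), viewed as a function of $(\xi_t)_{t\in I_2}$. It is bounded by $C\lambda$. By (7.2) with $h=0$ and $\mu=0$, its restriction to $\mathcal E$ is Lipschitz with constant $C\lambda^4/\sqrt n$. Extend this restriction to the whole space, keeping the Lipschitz constant and the bound (McShane [19]). By (7.17) and $P(\mathcal E^c)\le n^{-10}$, the extension has mean $O(n^{-4})$.

A $1$-Lipschitz function of standard normal variables deviates from its mean by more than $\sqrt{2x}$ with probability at most $2e^{-x}$ [6, Theorem 5.6]. This gives (7.3). ∎

**Lemma 3:** *Let $x>0$.*

*(a) Let $w_t$ be measurable with respect to $\sigma(\mathcal F_{t-1},X_t)$, and put $W=1+\sum w_t^2$. With probability at least $1-e^{-x}$,*
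$$\Big|\sum w_t\xi_t\Big|\le\sigma\sqrt{W(2x+\log W)}.$$

*(b) Let $U_t\in[0,b]$ be adapted, and put $\bar U=\sum E(U_t\mid\mathcal F_{t-1})$. Each of the bounds $\sum U_t\le2\bar U+bx$ and $\sum U_t\ge\bar U/2-bx$ holds with probability at least $1-e^{-x}$.*

**Proof:** Both parts are standard; (a) is the method of mixtures [7]. The variable $\exp(y\sum w_t\xi_t/\sigma-y^2\sum w_t^2/2)$ has mean one for each $y$. Integrating over $y\sim N(0,1)$ shows that $W^{-1/2}\exp\{(\sum w_t\xi_t)^2/(2\sigma^2W)\}$ has mean one. Now apply Markov's inequality.

For (b), use $e^y\le1+2y$ and $e^{-y}\le1-y/2$ on $[0,1]$. They show that $\exp\{(\sum U_t-2\bar U)/b\}$ and $\exp\{(\bar U/2-\sum U_t)/b\}$ have mean at most one. Apply Markov's inequality again. ∎
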